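# Passing Is Not Estimating: Exact Limits of Noise-Injection Scores for the Bayes-Optimal BER and AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

The best achievable performance on a real dataset cannot be observed, so its estimators are judged indirectly. The FeeBee framework injects label noise and penalizes estimates that leave an interval known to contain the truth. Ushio, Ishida and Sugiyama recently extended it to the optimal balanced error rate (BER) and area under the ROC curve (AUC), and showed that it detects persistent bias. We determine the limits of this evaluation when the evaluator has the tightest valid upper bound on the error.

**(i) Optimal scores.** Suppose that each of $n$ instances has $m$ labels and that the class ratio is at most $\rho$. Let $k$ be the smallest even integer with $(k-1)^2\ge\rho$. The minimax BER score tends to zero if and only if $m\ge k$. It then has order $(\log n/n)^{1/k}$ for $\rho>1$, and $n^{-1/2}\log^{3/2}n$ for $\rho=1$. The minimax AUC score does not tend to zero for any $m$.

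**(ii) Undetected bias.** For $m\ge4$, the optimal orders are attained by estimators whose worst-case asymptotic bias is $1/2$, the largest possible.

With one label per sample and $N$ equally likely instances, a vanishing BER score is possible exactly when $n\gg N^{1-1/k}$ (for $\rho>1$). Consistent estimation needs $N^{1-o(1)}$ samples.

## 1 Introduction

An estimate of the Bayes-optimal performance tells a practitioner whether a better model can exist. In binary classification, this performance is determined by the law of the posterior $\eta(x)=\mathbb P(y=1\mid x)$. Ishida et al. (2023) and Ushio et al. (2025) estimated the Bayes error from soft labels, which are often averages of several annotations. Ushio, Ishida and Sugiyama (2026) did the same for the optimal BER and AUC, which remain informative under class imbalance.

Comparing such estimators on real data requires a substitute for the ground truth. FeeBee (Renggli et al., 2021) replaces a known fraction of the labels by coin flips. It combines this fraction with an upper bound $u$ on the clean optimum to obtain an interval containing the noisy optimum. An estimator's score is its average distance from that interval. Renggli et al. identify the need for a good bound $u$ as the main limitation of the method.

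Ushio et al. (2026) derived the corresponding intervals for BER and AUC, and proposed the resulting score for arbitrary estimators. They proved that a bias of at least $B$ at every noise level forces an expected score of order at least $B^2$. They also cautioned that a bias which fades as noise is added may be missed.

This leaves two questions. How small a score can one estimator achieve on all datasets, if it is not told the noise level? And must an estimator that achieves this score be accurate, at least when $u$ is exact? To our knowledge, neither question has been studied for any version of FeeBee.

**Our contribution.** We answer both questions. For BER, the best score depends on the class ratio through a staircase whose steps are the odd squares.

| Class ratio $\rho$ | Labels needed per instance, $k$ | Minimax score for $m\ge k$ | Sample threshold with single labels |
|---|---|---|---|
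| $1$ | $2$ | $n^{-1/2}\log^{3/2}n$ | not treated |
| $(1,9]$ | $4$ | $(\log n/n)^{1/4}$ | $N^{3/4}$ |
| $(9,25]$ | $6$ | $(\log n/n)^{1/6}$ | $N^{5/6}$ |
| $(25,49]$ | $8$ | $(\log n/n)^{1/8}$ | $N^{7/8}$ |

The optimal AUC responds to noise by the same formula as the optimal BER, yet no finite number of labels makes its minimax score vanish (Section 2).

The answer to the second question is no. We construct an estimator with a score of optimal order that reports perfect separability on nearly random labels (Section 3). The bias guarantee of Ushio et al. therefore cannot be extended to the bias on the original data. This holds even if $u$ is exact and the estimator is tested on every dataset. Section 4 treats single labels.

Several tools come from earlier work.

- Repeated labels identify moments of the posterior. Tian et al. (2017), Vinayak et al. (2019) and Lin et al. (2026) use this to study estimation error, a different criterion from ours.
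- The duality between moment problems and polynomial bounds is classical (Karlin and Studden, 1966). Moment matching is a standard route to lower bounds (Lepski et al., 1999; Cai and Low, 2011).
- Our estimator optimizes over a confidence set, as in Donoho (1988). It resembles the maximal denoising of Blanchard et al. (2016).
- Our logarithmic factors come from an asymmetric testing argument of the kind used by Brown and Low (1996).

## 2 Evaluation from repeated labels

In this section, we first define the minimax score and state its order. We then isolate the moment problem that governs it, and describe an estimator that attains it. The proofs are in Appendix A.

**Review of the score.** Let $v(z)=z(1-z)$. For a random variable $Z$ with an independent copy $Z'$, define
$$D(Z)=\mathbb E|Z-\mathbb EZ|,\qquad G(Z)=\mathbb E|Z-Z'|.$$
We identify a dataset with the law $\mu$ of $\eta=\eta(x)$, and write $\theta=\mathbb E\eta$ for its class prior.

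To treat both metrics together, let $(R^*,H)$ denote either $(\mathrm{BER}^*,D)$ or $(1-\mathrm{AUC}^*,G)$. The formulas of Ushio et al. (2026) are
$$\mathrm{BER}^*=\frac{\mathbb E\min\{\eta(1-\theta),\theta(1-\eta)\}}{2v(\theta)},\qquad 1-\mathrm{AUC}^*=\frac{\mathbb E\min\{\eta(1-\eta'),\eta'(1-\eta)\}}{2v(\theta)}.$$
Since $2\min\{a,b\}=a+b-|a-b|$, both read $R^*=\frac12-H(\eta)/(4v(\theta))$.

Noise injection keeps each label independently with probability $t$, and otherwise replaces it by a Bernoulli$(\beta)$ label. We call $t$ the *retention*; the noise level is $1-t$. The posterior becomes $\eta_t=\beta+t(\eta-\beta)$, and the prior becomes $\lambda_t=\beta+t(\theta-\beta)$. The noisy optimum is therefore
$$R_t^*=\frac12-\frac{tH(\eta)}{4v(\lambda_t)}.\tag{1}$$
Given a bound $u\ge R^*$, it lies between
$$L_t=\frac12-\frac{2t\,v(\theta)}{4v(\lambda_t)}\qquad\text{and}\qquad U_t=\frac12-\frac{2t\,v(\theta)(1-2u)}{4v(\lambda_t)}.\tag{2}$$
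The *floor* $L_t$ is the error that the noise alone would cause on separable data.

Let $\widehat R_t\in[0,\frac12]$ be the output of an estimator $\widehat R$ on data with retention $t$. Its expected score, in the integral form used in the bias analysis of Ushio et al., is
$$\operatorname{Score}(\widehat R;\mu)=\int_0^1\mathbb E\operatorname{dist}\bigl(\widehat R_t,[L_t,U_t]\bigr)\,dt.$$
Unless stated otherwise we take $u=R^*$, so that $U_t=R_t^*$. This is the most demanding valid choice, so our upper bounds hold for every valid $u$.

**Minimax score.** We draw $\eta_1,\dots,\eta_n$ independently from $\mu$. Instance $i$ receives $m$ conditionally independent Bernoulli$(\eta_i)$ labels. The estimator sees only these labels, after noise injection.

For $\rho\ge1$, the priors with class ratio at most $\rho$ form the interval $\Theta_\rho=[\frac1{1+\rho},\frac\rho{1+\rho}]$. Define
$$\mathcal S_n(m,\rho)=\inf_{\widehat R}\ \sup_{\mu:\ \theta\in\Theta_\rho}\operatorname{Score}(\widehat R;\mu).$$
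The noise mean is either a fixed $\beta\in\Theta_\rho$, such as $\frac12$, or the dataset's own prior, $\beta=\theta$. Throughout,
$$k=k(\rho)=\min\{j\in\{2,4,6,\dots\}:(j-1)^2\ge\rho\}.$$

### 2.1 Optimal scores for BER and AUC

**Theorem 1 (BER).** *Fix $m\ge1$ and $\rho\ge1$. As $n\to\infty$,*
$$\mathcal S_n^{\mathrm{BER}}(m,\rho)\asymp\begin{cases}1&\text{if }m<k,\\ (\log n/n)^{1/k}&\text{if }m\ge k\text{ and }\rho>1,\\ n^{-1/2}\log^{3/2}n&\text{if }m\ge2\text{ and }\rho=1.\end{cases}$$
*The implied constants depend only on $m$, $\rho$ and the choice of $\beta$.*

**Theorem 2 (AUC).** *For all $m\ge1$ and $\rho\ge1$, we have $\inf_n\mathcal S_n^{\mathrm{AUC}}(m,\rho)>0$. If $\beta=\theta$, there are universal constants $c,C>0$ such that*
$$c\min\{1,\rho/m^2\}\le\inf_n\mathcal S_n^{\mathrm{AUC}}(m,\rho)\le\limsup_{n\to\infty}\mathcal S_n^{\mathrm{AUC}}(m,\rho)\le C\min\{1,\rho/m^2\}.$$

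*Remark.* The upper bound in Theorem 1 holds for every fixed $\beta\in(0,1)$, with an estimator that does not depend on $\beta$. Hence Theorem 1 also covers the score averaged over $\beta\in\{0.1,\dots,0.9\}$, the third option considered by Ushio et al.

### 2.2 Two moment inequalities

Every $[0,1]$-valued $W$ with mean $\theta$ satisfies $H(W)\le2v(\theta)$. This inequality is the source of the floor in (2).

An estimator sees only $m$ moments of the noisy posterior, and does not know the interval into which the noise has compressed it. What matters is therefore whether the inequality survives for a *real-valued* variable that merely shares those moments.

**Lemma 3.** *Let $j\ge2$ be even, and let $W\in[0,1]$ have mean $\theta\in(0,1)$. Let $Y$ be a bounded real random variable with $|\mathbb EY^i-\mathbb EW^i|\le\epsilon$ for $i=1,\dots,j$. For a constant $C_j$ depending only on $j$:*

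*(a) If $\theta\in\Theta_{(j-1)^2}$, then $D(Y)\le2v(\theta)+C_j\epsilon$.*

*(b) For every $\theta$, we have $G(Y)\le2v(\theta)+4/j^2+C_j\epsilon$.*

For $j=2$ and $\epsilon=0$, part (a) is the Cauchy–Schwarz bound behind the nearest-neighbor inequality of Cover and Hart (1967). For larger $j$, the odd square $(j-1)^2$ is the endpoint slope of a Chebyshev polynomial.

To state the converse, call $(Z_1,Z_2)$ an *$H$-violating pair of order $j$* if:

- $Z_1$ is bounded and $Z_2\in[0,1]$;
- their first $j$ moments agree, with common mean $\theta$;
- the *gap* $g=H(Z_1)-2v(\theta)$ is positive.

**Lemma 4.** *(a) If $d\ge1$ is odd and $(1-\theta)/\theta>d^2$, there is a $D$-violating pair of order $d+2$ with mean $\theta$.*

*(b) For every $m\ge1$ and $\theta\in(0,\frac12]$, there is a $G$-violating pair of order $m$ with mean $\theta$ such that $Z_1\in[-\theta,1]$ and $g\ge\min\{\theta,m^{-2}\}/1500$.*

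### 2.3 The floor estimator

Our estimator reports, up to a small correction, the largest floor compatible with the data. Let $S_i$ be the number of positive labels of instance $i$, and set
$$\widehat M_j=\frac1n\sum_{i=1}^n\binom{S_i}{j}\Big/\binom mj\quad(1\le j\le m),\qquad\delta=\sqrt{\frac{\log n}{n}}.$$
Each $\widehat M_j$ is unbiased for $\mathbb E\eta_t^j$.

A *candidate* consists of numbers $s\in[0,1]$ and $a\in[0,1-s]$, and the law of a $[0,1]$-valued $W$ with mean $\theta'\in\Theta_\rho$. It represents a clean posterior $W$ observed at retention $s$. A candidate is *feasible* if
$$|\mathbb E(a+sW)^j-\widehat M_j|\le\delta\qquad(j=1,\dots,m).$$
With $h_j(s)=\min\{\delta^{1/j},\delta s^{1-j}\}$, define
$$\widehat H=\min_{\text{feasible candidates}}\{2s\,v(\theta')+A\,h_k(s)\},\qquad \widehat R^{\rm floor}=\Bigl(\frac12-\frac{\widehat H}{4v(\widehat M_1)}\Bigr)_+.\tag{3}$$
For BER, $A$ is the constant $A_k$ of Appendix A.3. For AUC, $A=0$.

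The minimum is attained because the candidates form a compact set under weak convergence. If there is no feasible candidate, or if $v(\widehat M_1)=0$, we output $\frac12$. The estimator uses none of $t$, $\beta$, $\theta$ or $u$.

## 3 Bias sensitivity

We now compare (3) with the natural *plug-in estimator*. The plug-in estimator applies the BER formula to the averaged labels $S_i/m$, with the prior estimated by their mean. The proof of the next theorem is in Appendix B.

**Theorem 5.** *Let $m\ge4$.*

*(a) Let $\theta=1/(1+\rho)$ and $\epsilon\in(0,1)$. Suppose that $\eta=\theta$ with probability $1-\epsilon$, and that $\eta$ is drawn from Bernoulli$(\theta)$ otherwise. Then*
$$\mathrm{BER}^*=\frac{1-\epsilon}2,\qquad \mathrm{AUC}^*\le\frac12+\epsilon.$$
*Nevertheless, for both metrics, every $t\in(0,1]$ and every $\beta\in(0,1)$, we have $\widehat R_t^{\rm floor}\to L_t$ in probability. On the original data, the BER estimate thus tends to $0$ and the AUC estimate tends to $1$.*

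*(b) On every dataset with $\theta\in\Theta_\rho$, the plug-in BER estimator has asymptotic absolute bias at most $\frac12\sqrt{\rho/m}$. On every such dataset, and for every valid $u$, its score has a positive lower limit as $n\to\infty$.*

For example, take balanced classes and $100$ labels per instance. The asymptotic bias of the plug-in estimator is at most $0.05$, while that of the floor estimator can exceed $0.49$. Yet on *every* balanced dataset, the score prefers the floor estimator once $n$ is large, by a factor that tends to infinity.

The failure is not specific to the choice of penalty. In part (a), the limiting outputs at all $t$ and $\beta$ are exactly those of a consistent estimator on separable data with the same prior. No rule based only on these limits, the prior and an upper bound $u$ can distinguish the two situations.

*Remark.* With clean soft labels, $\widehat M_j$ can be replaced by their $j$-th empirical moment after noise injection. The upper bounds of Theorems 1 and 2, and Theorem 5(a), then hold with the same proofs for any chosen $m$.

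## 4 Evaluation from single labels

The staircase does not rely on repeated annotation. Let $x$ be uniform on $\{1,\dots,N\}$, and let the estimator see $n$ independent pairs $(x_i,y_i)$ after noise injection. Write $\mathcal S_{n,N}$ for the minimax score over all posteriors on this set with prior in $\Theta_\rho$.

**Theorem 6.** *Fix $\rho>1$ and $\beta\in\Theta_\rho$, and let $N\to\infty$ with $n=n(N)$.*

*(a) $\mathcal S_{n,N}^{\mathrm{BER}}\to0$ if and only if $n/N^{1-1/k}\to\infty$.*

*(b) If $n\le N^{1-\epsilon}$ for some fixed $\epsilon>0$, then $\mathcal S_{n,N}^{\mathrm{AUC}}$ stays bounded away from zero. So does the minimax absolute error for estimating $\mathrm{BER}^*$.*

The proof is in Appendix C. The last assertion is of a known type (Raskhodnikova et al., 2009; Valiant, 2011), and we include it for comparison. It shows that over a polynomially wide range of sample sizes, the BER evaluation can be passed on every dataset although no estimator is uniformly accurate.

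## 5 Conclusion

We found the order of the best worst-case noise-injection score for estimators of the optimal BER and AUC. For BER, the required number of labels and the convergence exponent change at class ratios $1,9,25,\dots$. For AUC, no finite number of labels gives a vanishing minimax score. In both cases, a score of optimal order is compatible with maximal bias.

Our results have some limitations. The lower bounds use the exact bound $u=R^*$ and the integral score. They need not hold for a loose $u$, a fixed grid of noise levels, or estimators with extra information such as correctly ordered soft labels. We have not optimized constants, and the floor estimator is intended as a counterexample. The results do not contradict the usefulness of the score for rejecting particular estimators. It remains open to find natural restrictions on an estimator under which a small score implies a small error.

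## A Supplementary for Section 2

Let $T_d$ be the Chebyshev polynomial of degree $d$. On $[-1,1]$ it satisfies $|T_d|\le1$ and $|T_d'|\le d^2$. On $[1,\infty)$ it satisfies $T_d'\ge T_d'(1)=d^2$.

For odd $d$, put $w_d(z)=\frac12(1+T_d(2z-1))$. Then:

- $w_d(0)=0$, $w_d(1)=1$ and $w_d'(0)=d^2$;
- $0\le w_d(z)\le\min\{1,d^2z\}$ on $[0,1]$;
- $w_d'\ge d^2$ outside $[0,1]$.

We also use the function
$$\psi(z)=\theta+(1-2\theta)z-|z-\theta|=2\min\{(1-\theta)z,\ \theta(1-z)\}.$$
If $\mathbb EZ=\theta$, then $D(Z)=2v(\theta)-\mathbb E\psi(Z)$.

### A.1 Proof of Lemma 3

**BER case.** We first show that, for every odd $d$ and every real $z$,
$$(1-z)w_d(z)\le\min\{d^2z,\ 1-z\}.\tag{4}$$
On $[0,1]$, this follows from the bounds above. For $z\le0$, we have $(1-z)w_d(z)\le w_d(z)\le d^2z\le0$. For $z\ge1$, we have $w_d(z)\ge1$, so $(1-z)w_d(z)\le1-z\le0$.

By the reflection $z\mapsto1-z$, which changes $\epsilon$ by a factor depending only on $j$, we may assume $\theta\le\frac12$. Let $d=j-1$ and $r=(1-\theta)/\theta\in[1,d^2]$. Choose $\alpha\in[0,1]$ with $1-\alpha+\alpha d^2=r$, and set
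$$w=(1-\alpha)w_1+\alpha w_d,\qquad q(z)=\theta+(1-2\theta)z-2\theta(1-z)w(z).$$
By (4), $(1-z)w(z)\le\min\{rz,1-z\}=\psi(z)/(2\theta)$. Hence $q(z)\ge|z-\theta|$ on all of $\mathbb R$.

Since $w\ge0$ on $[0,1]$, we also have $\mathbb Eq(W)\le2v(\theta)$. The polynomial $q$ has degree at most $j$, and its coefficients are bounded in terms of $j$ alone. Therefore
$$D(Y)\le\mathbb E|Y-\theta|+\epsilon\le\mathbb Eq(Y)+\epsilon\le2v(\theta)+C_j\epsilon.$$

**AUC case.** Since $j$ is even, $1+T_j(2z-1)\ge2j^2\operatorname{dist}(z,[0,1])$ on $\mathbb R$. The left side is at most $2$ on $[0,1]$. Comparing its expectations under $Y$ and $W$ gives
$$e:=\mathbb E\operatorname{dist}(Y,[0,1])\le j^{-2}+C_j'\epsilon.$$
Let $\bar Y$ be $Y$ clipped to $[0,1]$. For $a,b\in[0,1]$ we have $|a-b|\le a(1-b)+b(1-a)$, so $G(\bar Y)\le2v(\mathbb E\bar Y)$. Moreover, $|\mathbb E\bar Y-\theta|\le e+\epsilon$, and $v$ is $1$-Lipschitz on $[0,1]$. Thus
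$$G(Y)\le G(\bar Y)+2e\le2v(\theta)+4e+2\epsilon.\qquad\blacksquare$$

### A.2 Proof of Lemma 4

Write $[z]$ for the unit mass at $z$, and $\sigma^\pm$ for the positive and negative parts of a signed measure $\sigma$.

**BER case.** We first match $d+1$ moments. Choose $b\in(0,1)$ with $\theta d^2/b<1-\theta$. Let $0=z_0<\dots<z_d=b$ be the Chebyshev extremal points, at which $w_d(z/b)$ takes the values $0,1,0,\dots,1$.

Let $\ell_0,\dots,\ell_d$ be the Lagrange basis for these points. For $\epsilon>0$, the sign of $\ell_i(-\epsilon)$ is $(-1)^i$. Define
$$\sigma=\frac{[-\epsilon]}{1+\epsilon}-\sum_{i=0}^d\frac{\ell_i(-\epsilon)}{1-z_i}[z_i]+c\,[1],$$
where $c$ makes the total mass zero. By Lagrange interpolation, $\sigma$ annihilates $(1-z)p(z)$ whenever $\deg p\le d$. It therefore annihilates all polynomials of degree at most $d+1$.

Its positive part is supported on $-\epsilon$, the $z_i$ with odd $i$, and possibly $1$. We have $\psi(1)=0$, $\psi(z_i)\le2\theta(1-z_i)$ and $\sum_{i\text{ odd}}\ell_i(-\epsilon)=w_d(-\epsilon/b)$. Hence
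$$\int\psi\,d\sigma^+\le-\frac{2(1-\theta)\epsilon}{1+\epsilon}-2\theta w_d(-\epsilon/b)=2\epsilon\Bigl(\frac{\theta d^2}{b}-(1-\theta)\Bigr)+O(\epsilon^2).$$
Fix $\epsilon$ small enough that this is negative.

Next we match one more moment. For $|x|>1$, let $\sigma_x$ be the divided difference at the $d+3$ points $z_0,\dots,z_d,1,x$. Its mass at each point $y$ is $\prod_{y'\ne y}(y-y')^{-1}$. It annihilates polynomials of degree at most $d+1$ and integrates $z^{d+2}$ to one.

Its mass at $x$ is $O(|x|^{-d-2})$ and has the sign of $x$, because $d+2$ is odd. Its other masses are $O(1/|x|)$.

Put $M=\int z^{d+2}d\sigma$. Choose the sign of $x$ so that $Mx\le0$, and let $\tilde\sigma=\sigma-M\sigma_x$. Then $\tilde\sigma$ annihilates polynomials of degree at most $d+2$, and $\tilde\sigma^-$ is supported in $[0,1]$. As $|x|\to\infty$, we have $\int\psi\,d\tilde\sigma^+\to\int\psi\,d\sigma^+<0$. Fix $x$ for which this integral is negative.

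Finally, give $Z_1$ and $Z_2$ the laws
$$\alpha\tilde\sigma^++p_0[0]+p_1[1]\qquad\text{and}\qquad\alpha\tilde\sigma^-+p_0[0]+p_1[1],$$
where $p_0,p_1$ make the total mass $1$ and the mean $\theta$. As $\alpha\downarrow0$, $(p_0,p_1)\to(1-\theta,\theta)$, so both are probability laws for small $\alpha>0$. Their first $d+2$ moments agree. Since $\psi(0)=\psi(1)=0$, we have $\mathbb E\psi(Z_1)<0$, which means $D(Z_1)>2v(\theta)$.

**AUC case.** Let $a_l=(m-|l|)_+$ for $l\in\mathbb Z$, and consider the Jackson kernel
$$K(\varphi)=\Bigl|\sum_la_le^{\mathrm il\varphi}\Bigr|^2\Big/\sum_la_l^2.$$
It is a nonnegative trigonometric polynomial of degree $2m-2$ with average $1$. Since $\sum a_l=m^2$ and $\sum a_l^2=(2m^3+m)/3\in[2m^3/3,m^3]$, we have $K(0)\ge m$.

Consider the two grids $\{2l\pi/(3m)\}$ and $\{(2l+1)\pi/(3m)\}$, with $0\le l<3m$. On each, draw $\varphi$ with probability $K(\varphi)/(3m)$. Let $X_1$ and $X_2$ be the respective values of $\sin^2(\varphi/2)$.

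Both grids average trigonometric polynomials of degree less than $3m$ exactly. Hence these are probability laws whose first $m$ moments agree. We also have $\mathbb P(X_1=0)\ge\frac13$ and $X_2\ge\sin^2\frac{\pi}{6m}\ge\frac1{9m^2}$. By Parseval's identity,
$$\mathbb EX_1=\frac{\sum_l(a_l-a_{l-1})^2}{4\sum_la_l^2}\le\frac3{4m^2}.$$

Let $\kappa=\min\{\theta,m^{-2}\}$ and $V_i=\kappa(m^2X_i-\frac19)$. Then $V_2\in[0,1]$ and $V_1\in[-\kappa/9,1]$. Moreover,
$$\kappa/27\le\mathbb E(V_1)_-\le\kappa/9,\qquad0\le\mathbb EV_2=\mathbb EV_1\le\mathbb E(V_1)_+\le3\kappa/4.$$
Set $\alpha=1/50$ and $p=(\theta-\alpha\mathbb EV_1)/(1-\alpha)\in[0,1]$. Let $Z_i$ equal $V_i$ with probability $\alpha$, and be Bernoulli$(p)$ otherwise. These variables have mean $\theta$, the required ranges and $m$ matching moments.

It remains to bound $G(Z_1)=2\int Q(1-Q)\,dz$, where $Q(z)=\mathbb P(Z_1>z)$. Put $e=\mathbb E(Z_1)_-\in[\alpha\kappa/27,\alpha\kappa/9]$. On the negative half-line $Q\ge1-\alpha$, so $\int_{-\infty}^0Q(1-Q)\ge(1-\alpha)e$.

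On $(0,1)$, we have $Q(z)=(1-\alpha)p+\alpha\mathbb P(V_1>z)$ and $\int_0^1Q=\theta+e$. The variance of $Q$ under Lebesgue measure on $(0,1)$ is at most $\alpha^2\int_0^1\mathbb P(V_1>z)^2dz\le3\alpha^2\kappa/4$. Using $\theta\le\frac12$,
$$\int_0^1Q(1-Q)\ge v(\theta+e)-\tfrac34\alpha^2\kappa\ge v(\theta)-e^2-\tfrac34\alpha^2\kappa.$$
Adding the two parts and using $1-\alpha-e\ge0.9$ gives
$$g\ge2\alpha\kappa\Bigl(\frac1{30}-\frac3{200}\Bigr)\ge\frac{\kappa}{1500}.\qquad\blacksquare$$

### A.3 Upper bounds in Theorems 1 and 2

**Rescaling Lemma 3.** Let $j$ be even and $\delta\le1$. Suppose that the first $j$ moments of $Z\in[0,1]$ are within $2\delta$ of those of a candidate $a+sW$. Put
$$s_0=\max\{s,\delta^{1/j}\},\qquad Y=\theta'+\frac{Z-a-s\theta'}{s_0},\qquad W_0=\theta'+\frac s{s_0}(W-\theta').$$
Then $W_0\in[0,1]$ has mean $\theta'$. The variables $Y$ and $W_0$ are the images of $Z$ and $a+sW$ under the same affine map. By the binomial theorem, their first $j$ moments differ by $O(\delta s_0^{-j})$, with a constant depending only on $j$.

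We have $H(Z)=s_0H(Y)$, $\delta s_0^{1-j}=h_j(s)$ and $s_0-s\le h_j(s)$. Lemma 3 therefore gives a constant $A_j$ such that
$$D(Z)\le2s\,v(\theta')+A_jh_j(s)\qquad\text{if }(j-1)^2\ge\rho,\tag{5}$$
$$G(Z)\le2s\,v(\theta')+4s/j^2+A_jh_j(s).\tag{6}$$

Fix $\mu$ and $t$. Let $\mathcal E$ be the event that $|\widehat M_j-\mathbb E\eta_t^j|\le\delta$ for all $j\le m$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2m/n^2$.

On $\mathcal E$, the true candidate $(s,a,W)=(t,(1-t)\beta,\eta)$ is feasible. Every feasible candidate then has moments within $2\delta$ of those of $\eta_t$.

The prior $\lambda_t$ lies between $\theta$ and $\beta$, so $v(\lambda_t)$ is uniformly bounded away from zero. For large $n$, replacing $v(\widehat M_1)$ by $v(\lambda_t)$ in (3) therefore changes the estimate by $O(\delta)$ on $\mathcal E$. Taking the positive part cannot increase the penalty, because $L_t\ge0$.

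**BER case.** For $m<k$ the upper bound is trivial, so let $m\ge k$. Apply (5) with $j=k$ to the minimizer in (3), and compare the minimizer with the true candidate. On $\mathcal E$, this gives
$$tD(\eta)\le\widehat H\le2t\,v(\theta)+A_kh_k(t).$$
By (1), (2) and $h_k(t)\ge\delta$, the penalty is $O(h_k(t))$. Hence, uniformly in $\mu$,
$$\operatorname{Score}(\widehat R^{\rm floor};\mu)\lesssim\delta^{2/k}+\delta\int_{\delta^{1/k}}^1t^{1-k}\,dt+\sup_t\mathbb P(\mathcal E^c).\tag{7}$$
This is $O(\delta^{2/k})$ for $k\ge4$ and $O(\delta\log(1/\delta))$ for $k=2$. These are the claimed rates.

**AUC case.** Let $\beta=\theta$, $m\ge2$ and $j=2\lfloor m/2\rfloor$. On $\mathcal E$, the minimizer satisfies $\widehat H=2sv(\theta')\le2tv(\theta)$. Since $v(\theta')\ge1/(4\rho)$, it follows that $s\le4\rho tv(\theta)$. By (6),
$$tG(\eta)-\frac{16\rho t\,v(\theta)}{j^2}-A_j\delta^{1/j}\le\widehat H\le2t\,v(\theta).$$
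Here $\lambda_t=\theta$, so the penalty is at most $4\rho t/j^2+o(1)$, uniformly in $\mu$ and $t$. The score is thus at most $2\rho/j^2+o(1)$.

Every score is also at most $\frac12$, which covers $m=1$. Together with $j\ge2m/3$, this proves the upper bound in Theorem 2. $\blacksquare$

### A.4 Lower bounds in Theorems 1 and 2

**From a violating pair to a score.** Let $(Z_1,Z_2)$ be an $H$-violating pair with mean $\theta\in\Theta_\rho$ and gap $g$. Take $\tau\in(0,1]$ such that $\beta+\tau(Z_1-\beta)\in[0,1]$. Every sufficiently small $\tau$ has this property.

Let $\mu_1$ be the law of $\beta+\tau(Z_1-\beta)$, and let $\mu_2$ be the law of $Z_2$. Both priors lie in $\Theta_\rho$. Under the rule $\beta=\theta$, both equal $\theta$, so the two datasets receive the same kind of noise.

Observe $\mu_1$ at retention $t$ and $\mu_2$ at retention $\tau t$. The noisy posteriors are $\beta+\tau t(Z_i-\beta)$, with common mean $\bar\lambda_t=\beta+\tau t(\theta-\beta)$. Denote the two data laws by $P_{1,t}$ and $P_{2,t}$.

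By (1) and (2), the upper endpoint for $\mu_1$ lies below the lower endpoint for $\mu_2$ by $\tau tg/(4v(\bar\lambda_t))$. For any output, the two penalties sum to at least this amount. Restrict the score of $\mu_2$ to retentions in $[0,\tau]$ and change variables. Adding the two scores gives
$$2\mathcal S_n\ge\int_0^1\frac{\tau tg}{4v(\bar\lambda_t)}\sum_\omega\min\{P_{1,t}(\omega),\ \tau P_{2,t}(\omega)\}\,dt,\tag{8}$$
where $\omega$ ranges over the possible data.

We also use the following fact about two laws $P,Q$ on a finite set:
$$\sum_\omega\frac{Q(\omega)^2}{P(\omega)}\le\frac1{2\tau}\quad\Longrightarrow\quad\sum_\omega\min\{P(\omega),\tau Q(\omega)\}\ge\frac\tau2.\tag{9}$$
Indeed, by Markov's inequality, the event $\{Q/P\le1/\tau\}$ has $Q$-probability at least $\frac12$.

**Constant lower bounds.** The probability of a pattern of $m$ labels is the expectation of a polynomial of degree $m$ in the posterior. If the pair has order at least $m$, then $P_{1,t}=P_{2,t}$. Since $4v\le1$, (8) gives $\mathcal S_n\ge\tau^2g/4$ for every $n$.

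For BER with $\rho>1$, we have $k\ge4$ and $\rho>(k-3)^2$. Apply Lemma 4(a) with $d=k-3$ and $d^2<(1-\theta)/\theta<\rho$. It gives a pair of order $k-1$ whose mean lies in the interior of $\Theta_\rho$.

For $\rho=1$, a pair of order $1$ is given by $Z_1=\frac12\pm1$ with equal probabilities and $Z_2=\frac12$. This proves the case $m<k$ of Theorem 1.

For AUC, apply Lemma 4(b) with $\theta=1/(1+\rho)$. This proves positivity for every $m$. If $\beta=\theta$, we may take $\tau=\frac12$, and $\bar\lambda_t=\theta$. Then (8) gives
$$\mathcal S_n^{\mathrm{AUC}}\ge\frac{g}{64v(\theta)}\ge10^{-5}\min\{1,\rho/m^2\}.$$
This completes the proof of Theorem 2.

**The BER rate for $\rho>1$.** Use the pair of order $k-1$ above, and let $\tau\to0$. The probability of a label pattern is a polynomial in $\tau t$. Its $j$-th coefficient is a multiple of $\mathbb E(Z_i-\beta)^j$, with the same multiplier for $i=1,2$. Its constant term is positive.

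For small $\tau$, the pattern probabilities are therefore bounded below and differ by $O(\tau^k)$, uniformly in $t$. By independence of the instances,
$$\sum_\omega\frac{P_{2,t}(\omega)^2}{P_{1,t}(\omega)}\le(1+C\tau^{2k})^n\le e^{Cn\tau^{2k}}.$$
Choose $\tau=(\log n/(4kCn))^{1/(2k)}$. The right side is then $n^{1/(4k)}$, which is at most $1/(2\tau)$ for large $n$. By (8) and (9),
$$\mathcal S_n^{\mathrm{BER}}\ge\tau^2g/8\gtrsim(\log n/n)^{1/k}.$$

**The BER rate for $\rho=1$.** Here $\beta=\frac12$. Let $P_x$ be the data law when the posterior equals $(1\pm x)/2$ with equal probabilities. For a given estimator, define
$$e_-(x)=\mathbb E_{P_x}\Bigl(\frac{1-x}2-\widehat R\Bigr)_+,\qquad e_+(x)=\mathbb E_{P_x}\Bigl(\widehat R-\frac{1-x}2\Bigr)_+.$$
Let $\mathcal S$ be its worst-case score, and put $\tau=n^{-1/10}$. The lower endpoint for the dataset $x=1$ and the upper endpoint for the dataset $x=\tau$ give
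$$\int_0^1e_-(x)\,dx\le\mathcal S,\qquad\frac1\tau\int_0^\tau e_+(x)\,dx\le\mathcal S.$$

Let $\epsilon=c\sqrt{\log n/n}$. For $x\in[\sqrt\epsilon,\tau/2]$, put $x'=\sqrt{x^2+\epsilon}$. Then $x'\le\tau$, $x'-x\ge\epsilon/(3x)$ and $dx'/dx\ge\frac12$.

By symmetry, the pattern probabilities are polynomials in $x^2$. They are bounded below on $[0,\tau]$ for large $n$. Hence $\sum_\omega P_x(\omega)^2/P_{x'}(\omega)\le e^{Cn\epsilon^2}\le1/(2\tau)$, provided $c$ is a small enough constant and $n$ is large.

For any output, the quantities inside $e_-(x)$ and $e_+(x')$ sum to at least $(x'-x)/2$. By (9),
$$e_-(x)+\frac{e_+(x')}{\tau}\ge\frac{x'-x}4\ge\frac{\epsilon}{12x}.$$
Integrating over $x\in[\sqrt\epsilon,\tau/2]$ gives
$$3\mathcal S\ge\frac\epsilon{12}\log\frac{\tau}{2\sqrt\epsilon}\gtrsim n^{-1/2}\log^{3/2}n.$$
This completes the proof of Theorem 1. $\blacksquare$

## B Supplementary for Section 3

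**Proof of Theorem 5(a).** Write $v=v(\theta)$. Direct calculation gives $D(\eta)=2\epsilon v$ and $G(\eta)=2\epsilon(2-\epsilon)v$, which yield the stated optimal values.

The centered noisy posterior $\zeta=\eta_t-\lambda_t$ has moments
$$\mathbb E\zeta^2=\epsilon t^2v,\qquad\mathbb E\zeta^3=\epsilon t^3v(1-2\theta),\qquad\mathbb E\zeta^4=\epsilon t^4v(1-3v).$$
Suppose that a candidate has exactly the same first four moments as $\eta_t$. Its centered support lies in $[-s\theta',s(1-\theta')]$. The quartic $z^2(z+s\theta')(s(1-\theta')-z)$ is nonnegative on this interval. Taking its expectation and dividing by $\epsilon t^2v$ gives
$$s^2v(\theta')+st(1-2\theta')(1-2\theta)\ge t^2(1-3v).\tag{10}$$

Because $\theta$ is the left endpoint of $\Theta_\rho$, we have $v(\theta')\ge v$ and $|1-2\theta'|\le1-2\theta$. If $sv(\theta')<tv$, then $s<t$. The left side of (10) would then be less than $t^2v+t^2(1-2\theta)^2=t^2(1-3v)$, a contradiction. Hence $sv(\theta')\ge tv$, with equality for the true candidate.

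Let $\Lambda(r)$ be the minimum of $2sv(\theta')$ over candidates whose first four moments are within $r$ of those of $\eta_t$. By compactness and continuity, $\Lambda(r)\to\Lambda(0)=2tv$ as $r\downarrow0$. On the event $\mathcal E$ of Appendix A.3,
$$\Lambda(2\delta)\le\widehat H\le2tv+A\delta^{1/k}.$$
Thus $\widehat H\to2tv$ and $\widehat M_1\to\lambda_t$ in probability. It follows that $\widehat R_t^{\rm floor}\to L_t$, and $L_1=0$. $\blacksquare$

**Proof of Theorem 5(b).** Let $\bar y_t$ be the average of the $m$ noisy labels of one instance. By the law of large numbers, the plug-in estimator converges to $\frac12-D(\bar y_t)/(4v(\lambda_t))$.

At $t=1$, Jensen's inequality and the binomial variance give
$$0\le D(\bar y_1)-D(\eta)\le\mathbb E|\bar y_1-\eta|\le\sqrt{v(\theta)/m}.$$
The bias bound follows from $v(\theta)\ge1/(4\rho)$.

As $t\downarrow0$, we have $L_t\to\frac12$, whereas $D(\bar y_t)\to D(\mathrm{Binomial}(m,\beta)/m)>0$. The limiting estimate therefore lies strictly below $L_t$ on an interval of retentions. This does not depend on $u$, and Fatou's lemma proves the claim. $\blacksquare$

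## C Supplementary for Section 4

**Upper bound in Theorem 6.** For $j\le k$, let $\widehat M_j$ be the U-statistic with kernel
$$N^{j-1}\,\mathbf 1\{x_1=\dots=x_j\}\,y_1\cdots y_j.$$
It is unbiased for $\mathbb E\eta_t^j$. Given $r$ of the samples, the conditional expectation of the kernel lies between $0$ and $N^{r-1}\mathbf 1\{x_1=\dots=x_r\}$. Its second moment is therefore at most $N^{r-1}$.

Put $\gamma=N^{1-1/k}/n$, and suppose $\gamma\to0$. Hoeffding's (1948) variance formula gives
$$\operatorname{Var}\widehat M_j\lesssim\sum_{r=1}^j\frac{N^{r-1}}{n^r}\le\sum_{r=1}^j\gamma^r\lesssim\gamma.$$
Use (3) with these moments, $m=k$ and $\delta=\gamma^{1/3}$. By Chebyshev's inequality, $\mathbb P(\mathcal E^c)\lesssim\gamma^{1/3}$. The bound (7) then tends to zero uniformly.

**Lower bounds on the scores.** Take a violating pair of order $j-1$ whose mean lies in the interior of $\Theta_\rho$. Fix $\tau$, $\mu_1$ and $\mu_2$ as in Appendix A.4. The means of $\mu_1$ and $\mu_2$ also lie in the interior of $\Theta_\rho$.

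Under hypothesis $i$, draw $\eta(1),\dots,\eta(N)$ independently from $\mu_i$. By the law of large numbers, the realized prior lies in $\Theta_\rho$ with probability tending to one. The realized endpoints in (1) and (2) converge in probability to those of $\mu_i$, uniformly in the retention.

Penalties are bounded, and are Lipschitz in the endpoints. Hence (8) holds for $\mathcal S_{n,N}$ up to an additive $o(1)$, with $P_{i,t}$ now the data laws averaged over the random posterior.

Condition on $x_1,\dots,x_n$. Under either averaged law, the labels at different instances are independent. An instance sampled fewer than $j$ times has the same label law under both hypotheses. Let $B$ be the number of samples at the remaining instances. A union bound gives
$$\mathbb EB\le n\binom{n-1}{j-1}N^{1-j}\le n^j/N^{j-1}.$$

For $t\le\frac12$, every noisy posterior is at least $\beta/2$. Under either hypothesis, these $B$ labels therefore all equal $1$ with conditional probability at least $(\beta/2)^B$. By Jensen's inequality,
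$$\sum_\omega\min\{P_{1,t}(\omega),P_{2,t}(\omega)\}\ge\mathbb E(\beta/2)^B\ge(\beta/2)^{n^j/N^{j-1}}.\tag{11}$$
By (8), the minimax score is bounded away from zero along any subsequence on which $n^j/N^{j-1}$ is bounded.

For BER, take $j=k$ and the pair of Appendix A.4. This proves the necessity in part (a). For AUC, take $j\ge\max\{2,1/\epsilon\}$ and use Lemma 4(b) with $\theta=\frac12$. This proves the first assertion of part (b).

**Lower bound on the estimation error.** Again take $j\ge\max\{2,1/\epsilon\}$. The function $|z-\frac12|$ is not a polynomial on $[0,1]$. Hence some finitely supported signed measure on $[0,1]$ annihilates all polynomials of degree less than $j$, but not this function.

Symmetrize the measure about $\frac12$, and normalize its positive and negative parts. This gives two laws with mean $\frac12$, with $j-1$ matching moments, and with different values of $\mathrm{BER}^*$. Contracting both by a factor of two about $\frac12$ preserves these properties and places their supports in $[\frac14,\frac34]$.

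Draw the posteriors independently from either law. The argument for (11) shows that the two averaged data laws have overlap at least $\frac14$, since $n^j/N^{j-1}\le1$. The realized values of $\mathrm{BER}^*$ converge in probability to two distinct constants. For any output, its distances from these constants sum to at least their difference. The minimax absolute error is therefore bounded away from zero. $\blacksquare$
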